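# Collapse Without Initial Instability: How Much Confidence Protects Mean-Field Unsupervised RLVR in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A model rewarded for agreeing with its own majority vote can collapse to a single answer when it is trained on many problems. In the solvable model of Ding (2026), enough initial confidence prevents this at every dataset size. We determine how far that guarantee extends in the same noise-free dynamics with binary answers.

Let half of the problems prefer each answer, each with a small probability $\epsilon$ on the other answer. Let the tangent kernel be the identity plus a positive semidefinite shared part with diagonal at most $\lambda^2\le1$. We prove that the worst-case critical number of problems is $\Theta(\lambda^{-2}\epsilon^{-3})$. Below this scale there is no collapse, however the kernel changes within the class. Above it, a frozen kernel with two shared directions drives every problem to the same answer, although every perturbation is damped at initialization.

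The coupling that protects against collapse in Ding's model can also cause it. If its strength may vary across problems between $0$ and $\lambda$, the worst-case critical size falls from infinity to $\Theta(\lambda^{-2}\epsilon^{-6})$.

## 1 Introduction

Unsupervised reinforcement learning with verifiable rewards (RLVR) replaces the reference answer by the model's own majority vote (Zuo et al., 2025). Prolonged training can end with one answer for every problem (Shafayat et al., 2025), and large training sets fail where small ones do not (He et al., 2026).

Ding (2026) explains the dependence on size by a linear instability. Undecided problems amplify a bias that they share, and a larger training set gives the bias longer to grow. That theory identifies two protections. Confident problems damp the bias at every dataset size (prediction P4). A coupling aligned with the model's predictions shortens the time in which the bias can grow.

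Both protections are derived for equal couplings across problems, and Ding restricts P4 to that setting. How much survives beyond it is left open. The question matters for the proposed curriculum by confidence. It is also raised by one of the reported Transformers, which has essentially no initial instability and little kernel drift, yet collapses in 17 of 42 runs.

**This paper.** We find the worst-case answer, up to constant factors, for the noise-free dynamics. As in the abstract, $N$ binary problems start balanced with a small minority probability $\epsilon$, and $\lambda\le1$ bounds the shared coupling.

- **A guarantee for changing kernels.** The fraction of problems that ever change their answer is $O(\epsilon+\lambda\sqrt{N\epsilon^3})$, over infinite time (Theorem 1).
- **A matching example.** A frozen kernel with two shared directions attains this fraction once $\lambda^2N\gtrsim\epsilon^{-1}\ln^2(1/\epsilon)$, up to total collapse at $N\asymp\lambda^{-2}\epsilon^{-3}$ (Theorem 2). With one shared direction, collapse within the time that an isolated problem takes to sharpen needs $N$ nearly exponential in $1/\epsilon$ (Proposition 1).
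- **Protection can cause collapse.** In Ding's own model, unequal protective strengths in $[0,\lambda]$ give the critical size $\Theta(\lambda^{-2}\epsilon^{-6})$ (Theorem 3).
- **Limits of the remedies.** At $N\asymp\lambda^{-2}\epsilon^{-3}$, any fixed fraction below one of the answers can be reversed despite an antisymmetric readout and a full-batch marginal-entropy bonus (Corollary 2).

Section 3 recalls the single-problem drift, Section 4 states the collective results, and Section 5 discusses them. Appendix A contains the remaining proofs.

## 2 Related Work

**Collapse through shared parameters.** The dynamics, the collapse criterion, the protective coupling and the remedies studied here are due to Ding (2026). The kernel description goes back to Jacot et al. (2018). Fan et al. (2026) and Ye et al. (2026) also attribute the spread of collapse to parameter sharing. We know of no earlier matching bounds on the dataset size that a given confidence protects.

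**Lock-in and exploration.** Hwang et al. (2026) compute which of two nearly tied answers wins under a frozen kernel. Hwang and Hwang (2026) find how much exploration keeps a single problem from locking in. Our problems all start far from a tie.

**Entropy minimization.** Group-based policy gradients with binary outcomes ascend a function of the answer probability (Davis and Recht, 2025). Binary majority voting is therefore a form of entropy minimization (Grandvalet and Bengio, 2004). Kumar et al. (2020) use the decrease of an unlabeled loss to bound the mass near the decision boundary at each time. Theorem 1 bounds the mass that ever crosses it, and one step of its proof is the arithmetic–geometric mean trick associated with Modica and Mortola (1977).

Chen et al. (2020) show that a small initial loss need not stop self-training from using a spurious feature. Oliver et al. (2018) observe that a sharp classifier can have low entropy with a badly placed boundary. Our constructions make the training dynamics exploit this effect.

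## 3 Single-Problem Self-Reinforcement

A problem with logit $z$ answers $+$ with probability $p=\sigma(z)=1/(1+e^{-z})$. The learner draws $K$ answers and rewards those that agree with the majority. For REINFORCE with $K=3$, the expected update of the logit is (Ding, 2026)

$$F(z)=p(1-p)(2p-1)=-L'(z),\qquad L(z)=p(1-p).\tag{1}$$

We call $L$ the *energy* of the problem. It peaks at $z=0$, so a problem must gain energy before it can change its answer.

Our results cover every fixed $K\ge3$ with REINFORCE, mean-baseline or GRPO advantages. In each case $F$ is a polynomial in $p$, odd in $z$ and positive for $z>0$ (Ding, 2026, Section 3). Its zero at $p=1$ is simple. For REINFORCE this holds because $F/[p(1-p)]\to1$. For the other two estimators, the leading term comes from groups with one dissenter.

With $L(z)=\int_{|z|}^\infty F$, we therefore have $F=-L'$ and

$$L(z)\asymp e^{-|z|},\qquad |F|+|F'|\le CL,\qquad F(z)=c_Fe^{-z}\big(1+O(e^{-z})\big)\ \text{ as }z\to\infty.\tag{2}$$

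Here $c_F>0$, and $\asymp$ means equality up to constant factors. The positive constants $c,C,\epsilon_0$ depend only on $F$ unless stated otherwise.

## 4 Collective Theory

### 4.1 A many-problem model with unequal coupling

We measure time in units of $N/\eta$ updates, where $\eta$ is the step size. The mean-field equations are

$$\dot z=\big(\mathbf I+\mathbf S(t)\big)F(z),\qquad \mathbf S(t)\succeq0,\qquad \mathbf S_{ii}(t)\le\lambda^2,\tag{3}$$

with $F$ applied coordinatewise. The shared part $\mathbf S(t)$ is continuous and may depend on the trajectory. This covers every model $z_i=u_i+h_i(\theta)$ with private parameters $u_i$ and smooth $h_i$ satisfying $|\nabla h_i|\le\lambda$.

A *frozen kernel with $d$ shared directions* has $z_i=u_i+\phi_i\cdot\theta$, with loadings $\phi_i\in\mathbb R^d$, $|\phi_i|\le\lambda$ and $\theta(0)=0$. Then

$$\dot u_i=F(z_i),\qquad \dot\theta=\sum_i\phi_iF(z_i),\qquad \mathbf S_{ij}=\phi_i\cdot\phi_j.$$

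Ding's minimal model is $d=1$ with $\phi_i=\lambda$ for all $i$.

A *confident start* has $z_i(0)=s_ia$, with $s_i=\pm1$ and $\epsilon=\sigma(-a)\le\epsilon_0$. It is *balanced* if $\sum_is_i=0$. A problem *flips* if its logit ever reaches zero, and $q$ is the fraction of problems that flip.

Write $\langle\cdot\rangle$ for the average over problems. A run *collapses* if $|\langle\operatorname{sign}z_i\rangle|>\frac12$ at some time. From a balanced start this requires $q>\frac14$. Collapse is *total* if every $z_i\to+\infty$. The critical size $N_c$ of a class of kernels is the least $N$ at which some member collapses from a balanced confident start.

### 4.2 Few answers change below a cubic size

The total energy $E=\sum_iL(z_i)$ decreases along (3):

$$-\dot E=|F(z)|^2+F(z)^\top\mathbf S F(z).\tag{4}$$

So only a fraction $O(\epsilon)$ of the problems can be near zero at once. This alone would let all of them cross in turn as soon as $N\gg1/\epsilon$. The next theorem bounds the total number of crossings.

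**Theorem 1 (Flip bound).** *Every solution of (3), from any start, satisfies*

$$\sum_i\Big[\sup_{t\ge0}L(z_i(t))^{3/2}-L(z_i(0))^{3/2}\Big]\le\frac\lambda2\,E(0)^{3/2}.\tag{5}$$

*Consequently, with $\ell=E(0)/N$,*

$$q\le C\big(\ell+\lambda\sqrt{N\ell^3}\big).\tag{6}$$

*For the drift (1), one can take $C=4$.*

Appendix A.1 gives the proof and extends it to any number of answers for REINFORCE with $K=3$. As an example, take the drift (1), $\lambda=0.1$ and a balanced start with $\epsilon=0.01$. No kernel in (3) then collapses for $N\le2.7\times10^5$.

The exponent has a simple interpretation. Collapse needs about $1/\epsilon$ successive batches of crossings. An undecided problem loses energy through its private parameter at a rate of order one, so each batch must cross in time $O(\epsilon)$. The shared parameters must then travel a distance $1/(\lambda\epsilon)$ in time $O(1)$. This costs energy $1/(\lambda\epsilon)^2$, out of a budget $N\epsilon$.

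### 4.3 Two frozen directions attain the bound

**Theorem 2 (Matching example).** *Fix $\gamma\in(0,\frac12]$, and let the constants also depend on $\gamma$. Take $0<\lambda\le1$, any confident start, and any set $\mathcal T$ of problems with*

$$C\epsilon\ln(1/\epsilon)\le\frac{|\mathcal T|}N\le\min\big\{1-\gamma,\ c\lambda\sqrt{N\epsilon^3}\big\}.\tag{7}$$

*There is a frozen kernel with two shared directions under which exactly the problems in $\mathcal T$ flip, all by time $t=255$. Moreover, $s_iz_i\to-\infty$ for $i\in\mathcal T$, and $s_iz_i\to+\infty$ otherwise.*

In the construction (Appendix A.3), the problems outside $\mathcal T$ are only weakly coupled. They release their energy slowly and push $\theta$ along a long curve.

The first part of the curve makes the problems in $\mathcal T$ more confident by unequal amounts, which spreads their logits thinly. The second part carries this thin population through zero. Problems that have just crossed return almost exactly the energy that the next ones need.

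Taking $\mathcal T=\{i:s_i=-1\}$ and comparing with Theorem 1 gives the critical size.

**Corollary 1 (Cubic law).** *Consider balanced confident starts and $0<\lambda\le1$. If $N\le c\lambda^{-2}\epsilon^{-3}$, no solution of (3) collapses. For every even $N\ge C\lambda^{-2}\epsilon^{-3}$, some frozen kernel with two shared directions collapses totally. For both classes,*

$$\boxed{N_c\asymp\lambda^{-2}\epsilon^{-3}.}$$

Within (3), feature learning and further shared directions thus change the worst case by at most a constant factor. The second direction, however, is essential for fast collapse. An isolated problem needs time of order $1/\epsilon$ to gain one unit of logit, and over that horizon one direction is much weaker (Appendix A.4).

**Proposition 1 (One direction).** *For a confident start and a frozen kernel with one shared direction, the fraction $q_1$ of problems that flip by time $1/\epsilon$ satisfies*

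$$q_1^2\le C\epsilon\ln(1/\epsilon)\,\ln(2+\lambda^2N).$$

### 4.4 Unequal protection causes collapse

We now return to Ding's model with a uniform direction $v$ and a prediction-aligned direction $w$. Our only change is to let the second coupling depend on the problem:

$$z_i=u_i+\lambda v+\mu_is_iw,\qquad 0\le\mu_i\le\mu\le\lambda\le1.\tag{8}$$

Increasing $w$ never weakens any problem's initial answer. If the $\mu_i$ are all equal, a balanced start keeps $v=0$, and nothing flips at any $N$.

**Theorem 3 (Sixth-power law).** *Consider (8) with $\mu>0$, $v(0)=w(0)=0$ and a balanced confident start.*

*(a) For every choice of the $\mu_i$, we have $q\le C(\epsilon^2+\lambda\sqrt{N\epsilon^6})$.*

*(b) For every even $N\ge C\mu^{-2}\epsilon^{-6}$, some choice of the $\mu_i$ gives total collapse.*

*In particular, for $\mu=\lambda$,*

$$\boxed{N_c\asymp\lambda^{-2}\epsilon^{-6}.}$$

In the example (Appendix A.5), $w$ helps only the problems that prefer $-$, and it helps them unequally. Most of them become so confident that they stop contributing a gradient. The few with the smallest $\mu_i$ are left to oppose the whole $+$ class. Once these are overrun, the boundary moves through the rest, because their density decreases in its direction of travel.

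The exponent doubles because $\lambda v$ must move by about $a$ before anything flips. By then the favoured class has logit about $2a$, and the energy per problem has fallen to $O(\epsilon^2)$.

The kernel in (b) differs from that of Ding's minimal model by at most $\mu^2$ in each entry, and $\mu>0$ is arbitrary. Immunity at all $N$ is therefore lost under arbitrarily small entrywise perturbations.

### 4.5 Diagnostics and remedies

At a confident start $F'(a)<0$, so the Jacobian $F'(a)(\mathbf I+\mathbf S)$ is negative definite. In Theorems 2 and 3, every mode is initially damped. Ding's amplification factor $G$, the largest time integral of $\langle F'\rangle$ along independent sharpening, is zero. The threshold criterion based on $G$ predicts no collapse for these examples.

Ding also studies an antisymmetric readout, and a bonus proportional to the entropy of the pooled answer probability $\bar p$. We consider the full-batch bonus, with $\bar p=\langle\sigma(z_i)\rangle$.

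**Corollary 2 (Reversal with balanced answers).** *Fix $\gamma\in(0,\frac12]$, and let the constants also depend on $\gamma$. Let $0<\lambda\le1$ and $\epsilon\le\epsilon_0$. For every even $N\ge C\lambda^{-2}\epsilon^{-3}$, there is a frozen-kernel instance with a balanced confident start such that:*

- *the problems form pairs with opposite logits and loadings, so $\mathbf S\mathbf 1=0$;*
- *at least $(1-\gamma)N$ answers are permanently reversed, whatever the weight of the bonus.*

*Proof.* Apply Theorem 2 with parameter $\gamma/2$ to $N/2$ problems, with $|\mathcal T|=\lceil(1-\gamma)N/2\rceil$. Replace each $(z_i,\phi_i)$ by the pair $\pm(z_i,\phi_i/\sqrt2)$. Since $F$ is odd, the mirrored trajectory solves (3). Along it $\bar p=\frac12$, where the gradient of the bonus vanishes. ∎

## 5 Discussion

**Why confidence has a finite value.** Confidence limits how many problems can be undecided at one time. It does not stop them from changing their answers one batch after another. That process is limited by the energy lost through private parameters, and a large enough dataset can pay for the loss.

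| Shared coupling | Worst-case critical size |
|---|---|
| Uniform and protective, equal strengths (Ding, 2026) | $\infty$ |
| One frozen direction, up to time $1/\epsilon$ | at least $\lambda^{-2}\exp\big(c/(\epsilon\ln\frac1\epsilon)\big)$ |
| Uniform, with protective strengths in $[0,\lambda]$ | $\Theta(\lambda^{-2}\epsilon^{-6})$ |
| Two frozen directions | $\Theta(\lambda^{-2}\epsilon^{-3})$ |
| Any changing kernel in (3) | $\Theta(\lambda^{-2}\epsilon^{-3})$ |

**Practical implications.** A confidence filter that is safe for all of (3) cannot use a fixed threshold. For balanced data and large $\lambda^2N$, the logit margin $\frac13\ln(\lambda^2N)+O(1)$ is necessary and sufficient. The bound (6) also allows unequal confidences. For the drift (1), its input $\ell$ is half the rate at which two sampled answers disagree, which can be estimated without labels.

**Limitations.**

- The theorems omit sampling noise. We do not determine the critical size at a fixed SGD step.
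- The examples are worst-case constructions with unoptimized constants. We do not claim that they explain Ding's Transformer runs.
- Applying (6) to a network needs a lower bound on the kernel's smallest eigenvalue, and an upper bound on its diagonal, throughout training. The resulting $\lambda^2$ can far exceed the mean coupling.
- The two parts of Theorem 3 match in $\epsilon$ for each fixed ratio $\mu/\lambda$. The sharp dependence on that ratio remains open.

**Conclusion.** In the mean-field model, confidence protects every dataset size when the couplings are equal. With general bounded couplings it protects $\Theta(\lambda^{-2}\epsilon^{-3})$ problems, and freezing the kernel does not improve this order.

## A Derivations

### A.1 The flip bound (Theorem 1)

Write $L_i=L(z_i)$, $F_i=F(z_i)$, $A^2=\sum_iF_i^2$ and $B^2=F^\top\mathbf SF$, with $A,B\ge0$. Cauchy–Schwarz for the form $\mathbf S$ gives $|(\mathbf SF)_i|\le\lambda B$. Hence

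$$\frac d{dt}L_i^{3/2}=-\tfrac32\sqrt{L_i}\,F_i\big(F_i+(\mathbf SF)_i\big)\le\tfrac32\lambda B\sqrt{L_i}\,|F_i|.$$

The right side is nonnegative, so its integral over $[0,\infty)$ bounds the $i$th term of (5). By Cauchy–Schwarz and (4), its sum over $i$ is at most

$$\tfrac32\lambda AB\sqrt E\le\tfrac34\lambda(A^2+B^2)\sqrt E=-\frac\lambda2\frac d{dt}E^{3/2}.$$

Integrating proves (5).

A problem that flips reaches the energy $L_*=L(0)$. For such a problem,

$$1\le\frac{L(z_i(0))}{L_*}+\frac{\sup_tL(z_i(t))^{3/2}-L(z_i(0))^{3/2}}{L_*^{3/2}}.$$

Summing gives (6). For the drift (1), $L_*=\frac14$ gives $C=4$. ∎

**Many answers.** Take softmax logits and REINFORCE with $K=3$, with ties broken uniformly. A sample with answer $k$ has expected reward $\frac43p_k-\frac13p_k^2$, plus a term independent of $k$. The drift is therefore $-\nabla L$, with

$$L=\tfrac59-\sum_kp_k\big(\tfrac23p_k-\tfrac19p_k^2\big)\ge0.$$

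When the two leading answers tie, every $p_k\le\frac12$, so $L\ge\frac14$. Suppose the diagonal blocks of $\mathbf S\succeq0$ have operator norm at most $\lambda^2$. The same proof, with vectors $F_i$ and $L_*=\frac14$, bounds the fraction of problems whose leading answer ever changes by $4\ell+4\lambda\sqrt{N\ell^3}$.

### A.2 Tools for the constructions

By (2), $|F|\asymp L$ on $|z|\ge1$, and

$$|F(z+d)-F(z)|\le C|d|\,L(z)\qquad\text{for }|d|\le1.\tag{9}$$

Let $\rho$ be a probability density on a compact interval, with quantiles $\alpha_1,\dots,\alpha_n$ defined by $\int_{-\infty}^{\alpha_j}\rho=j/n$. From now on, $\langle\cdot\rangle$ averages over $j=1,\dots,n$. Summing the oscillation of a function $g$ over the $n$ intervals of mass $1/n$ gives

$$\Big|\langle g(\alpha_j)\rangle-\int g\rho\Big|\le\frac{\operatorname{TV}(g)}n.\tag{10}$$

We apply this to bounded monotone functions times $F$ or $L$ of an affine function of $\alpha$, or times $e^{-\alpha W}$ with $W\ge0$. In each case the total variation is $O(1)$.

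Both constructions use a continuity argument. We assume bounds that hold strictly at time zero. We then show that, while they hold, they hold with their right sides halved. They therefore never fail.

### A.3 The two-direction example (Theorem 2)

Replacing $(z_i,\phi_i)$ by $(s_iz_i,s_i\phi_i)$ preserves the equations, so assume that every $s_i=+1$.

**Construction.** Put $n=|\mathcal T|$, $m=\lfloor(N-n)/2\rfloor$ and $f=F(a)\asymp\epsilon$. By (7), $N$ is large and $m\ge\gamma N/3$. For a small constant $\omega\le1$, set

$$D=\frac n{\omega mf},\qquad\kappa=\frac{\lambda^2mf}{2D^2}=\frac{\lambda^2\omega^2(mf)^3}{2n^2}.$$

Once $\omega$ is fixed, we choose the constants in (7) so that $D\ge4(a+1)$ and $\kappa\ge1$. Decreasing $\epsilon_0$ makes $D$ as large as needed. In particular $n=2\omega\kappa D^3/\lambda^2\ge D^2$.

Let $\rho$ be the symmetric triangular density on $[0.9,1]$, with quantiles $\alpha_j$. Put $\lambda_0=\lambda/\sqrt2$ and $(x,y)=\lambda_0\theta/D$. Assign the loadings as follows.

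| Problems | Loading | Logit |
|---|---|---|
| $m$ drivers of type A | $(\lambda_0/D)(0,1)$ | $z_A=u_A+y$ |
| $m$ drivers of type B | $(\lambda_0/D)(\frac12,0)$ | $z_B=u_B+x/2$ |
| target $j\in\mathcal T$ | $\lambda_0(-1,\alpha_j)$ | $z_j=u_j+D\zeta_j$, with $\zeta_j=\alpha_jy-x$ |

A leftover problem gets loading zero and sharpens alone. With primes denoting derivatives in $\tau=\kappa t$,

$$x'=\frac{F(z_B)}{2f}+P_x,\qquad y'=\frac{F(z_A)}f+P_y,\qquad u_i'=\frac{F(z_i)}\kappa,\tag{11}$$

where $P=\omega D^2\langle F(z_j)(-1,\alpha_j)\rangle$ is the force exerted by the targets. We assume

$$\Pi(\tau):=\int_0^\tau|P|\le\delta,\qquad|u_j-a|\le U/D\quad\text{for all targets}.\tag{12}$$

The constants are chosen in the order $\delta$ (small), $U$ (large), $\omega$ (small), $\epsilon_0$. The last choice ensures $\epsilon\le\delta$ and $U/D\le1$. Unnamed constants below do not depend on $U$ or $\omega$.

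**The drivers.** Put $\xi=z_A-a$. By (11),

$$\xi'=(1+f/\kappa)\,F(a+\xi)/f+P_y.$$

Thus $\xi\ge-\delta$, and (2) gives $\xi'=e^{-\xi}(1+O(\epsilon))+P_y$. The derivative of $\exp(\xi-\int_0^\tau P_y)$ is then $1+O(\delta)$, so $e^{z_A-a}=(1+\tau)(1+O(\delta))$. In the same way, $e^{z_B-a}=(1+\tau/4)(1+O(\delta))$. Therefore

$$x'=\frac{2+O(\delta)}{4+\tau}+P_x,\qquad y'=\frac{1+O(\delta)}{1+\tau}+P_y.\tag{13}$$

With $g_j(\tau)=\alpha_j\ln(1+\tau)-2\ln(1+\tau/4)$, it follows that

$$\zeta_j'=g_j'+\frac{O(\delta)}{1+\tau}+(-1,\alpha_j)\cdot P,\qquad\zeta_j=g_j+O\big(\delta\ln(e+\tau)\big).\tag{14}$$

For $\alpha_j\in[0.9,1]$, direct calculation gives four bounds.

| Range of $\tau$ | Bound |
|---|---|
| $[0,1]$ | $g_j'\ge1/20$ |
| $[1,3]$ | $g_j\ge0.12$ |
| $[3,255]$ | $g_j'\le-1/(7(1+\tau))$ |
| $[255,\infty)$ | $g_j\le\ln16-\ln(1+\tau)\le-\frac12\ln(1+\tau)$ |

For the second row, $g_j'$ changes sign only once, from positive to negative, so it suffices to check the endpoints. On each range we now bound $\int|P|$ and $\int|F(z_j)|$.

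**Range $[0,1]$.** While all targets are positive, each $u_j$ increases, and

$$(-1,\alpha_j)\cdot P\ge1.81\,\omega D^2\langle F(z_k)\rangle\ge|P|.$$

So $\zeta_j'\ge\frac1{25}+|P|$ and $z_j\ge a+D(\tau/25+\Pi)$. The targets therefore stay positive, and $\int_0^1|F(z_j)|\le C/D$.

We also get $\Pi'\le CD^2e^{-D\Pi-D\tau/25}$. This integrates to $e^{D\Pi}\le1+CD^2$, so $\Pi(1)=O(D^{-1}\ln D)$.

**Range $[1,3]$.** Here $z_j\ge D/10$ by (14). Both integrals are exponentially small in $D$.

**Range $[3,255]$.** Here $y\ge1$ by (13). The density $\rho$ is Lipschitz and vanishes at its endpoints. For $k=0,1$, integration by parts gives

$$\int\alpha^kF\big(a+D(\alpha y-x)\big)\rho\,d\alpha=\frac1{Dy}\int L\big(a+D(\alpha y-x)\big)\,(\alpha^k\rho)'\,d\alpha=O(D^{-2}).$$

Passing to the quantiles costs $O(1/n)=O(D^{-2})$. By (9), (10) and (12), replacing $a$ by $u_j$ costs at most

$$\frac{CU}D\,\langle L(a+D\zeta_j)\rangle=O(U/D^2).$$

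Hence $|P|\le C\omega(1+U)$.

Choose $\omega$ so that this range adds at most $\delta/4$ to $\Pi$, and so that (14) gives $\zeta_j'\le-1/(8\cdot256)$. Changing variables from $\tau$ to $\zeta_j$ then gives

$$\int_3^{255}|F(z_j)|\,d\tau\le C\int_3^{255}e^{-|a+D\zeta_j|}\,d\tau\le C/D.$$

**Range $[255,\infty)$.** By (14) and $D\ge4(a+1)$,

$$z_j\le a+1-\tfrac D3\ln(1+\tau)\le-\tfrac D4\ln(1+\tau).\tag{15}$$

So $|F(z_j)|\le C(1+\tau)^{-D/4}$, and both integrals are again exponentially small in $D$.

**Closing the argument.** The four ranges give $\Pi\le\delta/2$ for large $D$. They also give $|u_j-a|\le C_0/(\kappa D)\le C_0/D$, with $C_0$ independent of $U$. Taking $U=2C_0$ proves (12) for all time.

By (15), every target has flipped by $t=255/\kappa\le255$, and its logit tends to $-\infty$. The drivers stay above $a-\delta$ and tend to $+\infty$. ∎

### A.4 One shared direction (Proposition 1)

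Write $z_i=u_i+\phi_iv$, and assume $a\ge2$. By (4), $\int_0^\infty(\sum_iF(z_i)^2+\dot v^2)\,dt\le CN\epsilon$. Cauchy–Schwarz on $[0,1/\epsilon]$ then gives

$$|v|\le C\sqrt N,\qquad\sum_i\int_0^{1/\epsilon}|F(z_i)|\,dt\le CN.$$

Suppose problem $i$ first flips at $t_i\le1/\epsilon$. Until then $|u_i|$ increases, from $a$ to $U_i=|u_i(t_i)|$. Summing over these problems gives $\sum U_i\le CNa$.

Consider those with $v(t_i)>0$, and let $t(y)$ be the first time at which $v=y$. For $y\in[(U_i-1)/|\phi_i|,\,U_i/|\phi_i|]$ we have $t(y)\le t_i$, and therefore

$$0\le s_iz_i(t(y))\le U_i-|\phi_i|y\le1.$$

This interval lies in $[1/\lambda,C\sqrt N]$ and has $dy/y$-measure at least $1/U_i$. Integrating $E(t(y))\le CN\epsilon$ against $dy/y$, over the levels reached in that range, gives

$$L(1)\sum\frac1{U_i}\le CN\epsilon\ln(2+\lambda^2N).$$

The problems with $v(t_i)<0$ are treated symmetrically. The claim follows from $(q_1N)^2\le(\sum U_i)(\sum1/U_i)$ and $a\le\ln(1/\epsilon)$. ∎

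### A.5 Unequal protective coupling (Theorem 3)

**Part (a).** Until the first flip, $w\ge0$ and $s_iu_i\ge a$, so $s_iz_i\ge a+s_i\lambda v$. Nothing can flip before the first time $t_1$ at which $\lambda|v|=a-2$. If there is no such time, then $q=0$.

Otherwise, by symmetry, assume $v(t_1)>0$. Then $\dot v(t_1)\ge0$, so at that time

$$\sum_{s_i=-1}|F(z_i)|\le\sum_{s_i=+1}F(z_i)\le CNe^{-2a}.$$

All $|z_i(t_1)|\ge2$, where $L\le C|F|$. Hence $E(t_1)\le CN\epsilon^2$. Apply Theorem 1 from time $t_1$, with coupling bound $\sqrt2\lambda$. ∎

**Part (b): construction.** Put $n=N/2$, $D=e^{2a}\asymp\epsilon^{-2}$, $\nu=\mu/(7\lambda)\le\frac17$ and $X=\lambda^2n$. The hypothesis says that $\nu^2X\ge C_*D^3$, for a constant $C_*\ge1$ of our choice. In particular $n\ge D^3$.

On $[0,1]$ define

$$\rho(\alpha)=\frac1Z\Big(3-\alpha+\frac1{1+D\alpha}\Big),\qquad r(\alpha)=-Z\rho'(\alpha)=1+\frac D{(1+D\alpha)^2},$$

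where $Z\in[2,4]$ normalizes $\rho$. Then

$$\rho\asymp1,\qquad1\le Z(\alpha\rho)'\le4,\qquad r\le2D,\qquad\alpha r\le2.$$

Give the $+$ problems $\mu_i=0$. Give the $-$ problems $\mu_j=\nu\lambda\alpha_j$, where the $\alpha_j$ are the quantiles of $\rho$. With $b=\lambda v-a$ and $W=\nu\lambda w$, the logits are

$$z_+=2a+b+d_+,\qquad z_j=b-\alpha_jW+d_j,$$

where $d_+$ and $d_j$ are the displacements of the private parameters. In the time $\tau=Xt$,

$$b'=F(z_+)+\langle F(z_j)\rangle,\qquad W'=-\nu^2\langle\alpha_jF(z_j)\rangle,\qquad d_i'=F(z_i)/X.$$

Initially $b=-a$ and $W=0$. We show that $b$ reaches $W+1$, assuming

$$|d_+|\le\delta,\qquad|d_j|\le\delta\,r(\alpha_j)/D\tag{16}$$

for a small constant $\delta\le\frac12$. We choose $C_*$ and $\epsilon_0$ last.

While $W\ge0$, the variable $b$ stays above $-a-2$. Indeed, at that value $z_+\in[a-3,a-1]$ and all $z_j\le-a-1$, so $b'>0$ by (2). Consequently $F(z_+)\asymp e^{-b}/D$.

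**Stage 1: the $-$ class spreads.** While $b\le-2$ and $0\le W\le D$, we have $-F(z_j)\asymp e^{b-\alpha_jW}$. By (10), $-\langle F(z_j)\rangle\asymp e^b/(1+W)$ and

$$W'\ge c\,\nu^2\frac{e^b}{(1+W)^2}.\tag{17}$$

At $b=-2$ we have $b'\le C/D-c/(1+W)$. This is negative for $W\le k_1D$, if the constant $k_1\le1$ is small and $D$ is large. So $b$ stays below $-2$ until $W$ reaches $k_1D$. By (17), this takes finite time.

**The force of the spread class.** Since $L(b)\le Ce^{-b}$, there is a constant $k_2\ge1$ such that

$$F(z_+)\ge\rho(0)L(b)/W\qquad\text{whenever }W\ge k_2D.$$

Consider the region

$$\mathcal R:\qquad k_1D/2\le W\le3k_2D,\qquad-a-2\le b\le W+1.$$

On it define three positive quantities:

$$I=\frac1W\int_0^1L(b-\alpha W)\,|\rho'|\,d\alpha,\qquad H=\frac1W\int_0^1L(b-\alpha W)\,(\alpha\rho)'\,d\alpha,\qquad J=\frac{\rho(1)L(b-W)}W.$$

The interval $[b-W,b]$ contains the unit interval ending at $\min(b,2)$. Therefore

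$$4I\ge H\ge c\,e^{\min(b,0)}D^{-2}\ge cD^{-5/2}.\tag{18}$$

Integration by parts gives the exact identities

$$\int_0^1F(b-\alpha W)\rho\,d\alpha=J+I-\frac{\rho(0)L(b)}W,\qquad\int_0^1\alpha F(b-\alpha W)\rho\,d\alpha=J-H.$$

The quantile errors are $O(D^{-3})$, which is at most $\delta H$ for large $D$ by (18). By (9), (10) and (16), including the $d_j$ changes the first average by $O(\delta WI/D)+O(1/n)=O(\delta I)$. Since $\alpha r\le2$, it changes the second by $O(\delta H)$. Thus, on $\mathcal R$,

$$b'=F(z_+)-\frac{\rho(0)L(b)}W+J+(1+O(\delta))I,\qquad W'=\nu^2\big[(1+O(\delta))H-J\big].\tag{19}$$

Fix $\delta$ so that both $O(\delta)$ terms have absolute value at most $\frac14$.

For $b\ge2$, restrict the integral $I$ to $\alpha W\in[b-2,b-1]$. There $|\rho'|\ge cD/b^2$, so $I\ge c/(Wb^2)$. Hence there is a constant $b_0\ge2$ such that $\rho(0)L(b)/W\le I/4$ for $b\ge b_0$. Combining these bounds, on $\mathcal R$,

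$$W\ge k_2D\ \text{ or }\ b\ge b_0\quad\Longrightarrow\quad b'\ge J+\tfrac12I,\qquad|W'|\le\nu^2(J+5I)\le\tfrac14b'.\tag{20}$$

**Stage 2: the boundary enters the class.** This stage lasts until $b=b_0$. Here $J\le Ce^{b-W}$ is negligible compared with $H\ge ce^b/D^2$. By (19), inequality (17) continues to hold, so $W$ increases.

If $W$ passes $k_2D$, then by (20) it gains at most $(a+2+b_0)/4$ more before the stage ends. Hence $W\le2k_2D$, and the trajectory stays in $\mathcal R$. Since $W$ is bounded and $W'$ is bounded away from zero, the stage ends in finite time.

**Stage 3: the boundary crosses the class.** Let $W_0\in[k_1D,2k_2D]$ be the value of $W$ when $b=b_0$. From then on $b$ increases. By (18) and (20), for every $\alpha\in[0,1]$,

$$(b-\alpha W)'\ge\tfrac34b'\ge c/D^2.\tag{21}$$

Take $\alpha=1$. Before $b=W+1$, the variable $b$ gains at most $4W_0/3$, so $|W-W_0|\le W_0/3$. The trajectory therefore stays in $\mathcal R$ and reaches $b=W+1$ in finite time.

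**Closing the argument.** In Stages 1 and 2, use $|F(z_j)|\le Ce^{b-\alpha_jW}$ and change variables by (17):

$$\int|F(z_j)|\,d\tau\le\frac C{\nu^2}\int_0^{2k_2D}e^{-\alpha_jW}(1+W)^2\,dW\le\frac{CD^3}{\nu^2(1+D\alpha_j)^2}.$$

The last step bounds one factor $1+W$ by $CD$, and the remaining integral by $C\min(D^2,\alpha_j^{-2})$. In Stage 3, (21) gives $\int|F(z_j)|\,d\tau\le CD^2$. Together,

$$X|d_j|\le\int|F(z_j)|\,d\tau\le C\nu^{-2}D^2\,r(\alpha_j).$$

For the $+$ class, the equation for $b$ gives

$$0\le Xd_+=b+a-\int\langle F(z_j)\rangle\,d\tau\le C\nu^{-2}D^3.$$

Since $\nu^2X\ge C_*D^3$, a large $C_*$ gives (16) with $\delta/2$ in place of $\delta$. So (16) holds through all three stages.

When $b=W+1$, we have $z_+>0$ and every $z_j\ge1-\delta>0$. All entries $\mathbf S_{ij}=\lambda^2+\mu_i\mu_js_is_j$ are nonnegative. From then on $\dot z_i\ge F(z_i)>0$ for every $i$, so every logit tends to $+\infty$. ∎
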